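# Complexity Bounds Beyond PLS for Level Games and Order-Independent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The coevolutionary algorithm NCP-CoEA compares two strategy profiles by letting the players switch one at a time and adding up their payoff changes. Its analysis on *level games* requires the outcome to be independent of the order of the players. We ask whether such a comparison is always a potential function in disguise, and show that a potential exists but can be exponentially harder to evaluate than the comparison. Every game in which all comparisons are order-independent is an ordinal potential game. With $I$ players and two strategies each, a Nash equilibrium can be found with $O(I^2 2^{I/2})$ payoff evaluations, whereas general ordinal potential games need $\Omega(2^I)$. However, there are such games in which a comparison costs at most $2I$ evaluations, while a single value of any ordinal potential costs $2^{\Omega(I)}$. These games have no efficient black-box reduction to PLS, the class that captures exact potential games. Finally, we determine the complexity exactly. With three strategies per player, finding an equilibrium is equivalent to the Herbrandised ordering principle when the levels decide all comparisons, and to a search version of Landau's theorem on kings in tournaments under order-independence alone.

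**CCS Concepts:** Theory of computation → Algorithmic game theory; Evolutionary algorithms; Problems, reductions and completeness.

**Keywords:** coevolution, level games, potential games, local search, query complexity

## 1 Introduction

Potential games [17] turn the search for a pure Nash equilibrium into an optimisation problem. In an exact potential game, the potential difference between two profiles is obtained by moving the players one at a time and summing their payoff changes. The potential can therefore be evaluated from the payoffs, and finding an equilibrium lies in the local search class PLS [8, 13].

Hevia Fajardo et al. [11] observed that a coevolutionary algorithm needs only the sign of this sum. They used the sign to define a relation $\triangleright$ on profiles and built the algorithm NCP-CoEA around it. They analysed it on *level games*, in which the profiles are divided into levels and each level beats the previous one for every order of the players.

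The sum itself is independent of the order precisely in exact potential games [17]. In this work we ask what happens when only its *sign* is independent of the order. Does such a game have a potential? If so, could one compute that potential and use an ordinary optimiser, or does the relation give access to more games?

Our first result is that every such *order-independent* game is an ordinal potential game. If at most one player has more than two strategies, the relation is also transitive and partitions the profiles into levels (Theorem 4.2). Even when the relation has cycles, it yields a quadratic speed-up that is impossible on general ordinal potential games (Theorem 4.3).

Our main result is that the potential cannot replace the relation. We construct level games with two strategies per player in which $\triangleright$ is a linear order, but evaluating any ordinal potential at one profile takes $2^{\Omega(I)}$ payoff evaluations. The same bound holds for every deterministic reformulation as local search, whatever its search space and objective function (Theorem 4.4).

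Finally, we identify what takes the place of PLS. Finding an equilibrium in these games is polynomial-time equivalent to one of two combinatorial search problems, depending on whether transitivity is required (Theorem 4.8).

Section 2 reviews earlier work, and Section 3 defines the games and search problems. Section 4 contains the results and their proofs. Section 5 lists what remains open.

## 2 Related Work

**Potential games.** Monderer and Shapley [17] characterised exact potential games by the vanishing of payoff sums around closed paths, and showed that paths of length four suffice. Voorneveld and Norde [19] characterised finite ordinal potential games by the absence of weak improvement cycles, which can be exponentially long. Order-independence lies between these conditions. As with the first, its failure has a short witness.

**Complexity of pure equilibria.** Fabrikant et al. [8] proved that finding a pure equilibrium of a congestion game is PLS-complete. Babichenko et al. [3] studied the total problem of finding either an equilibrium or a witness that the game has no exact potential, and we use the same format. They also proved that recognising ordinal potential games needs exponential communication; see also [10]. Aldous [2] showed that local search on the $I$-dimensional cube takes $2^{I/2\pm o(I)}$ randomised queries when the objective can be evaluated.

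**Search problems beyond PLS.** Local search with a comparison in place of an objective has been studied in bounded arithmetic, as the iteration principle [7] and the Herbrandised ordering principle HOP [6, 15]. It is known not to be in PLS relative to an oracle, and the adversary in the last part of the proof of Theorem 4.4 is the usual one for ordering principles [5, 7]. Our contribution is to realise an unknown order by numerical payoffs whose sums have the correct sign for every order of the players. Pudlák and Thapen [18] characterised classes above PLS using a different notion of equilibrium in sequential games. Kleinberg et al. [14] studied kings in succinct tournaments, without efficient verification. We are not aware of earlier completeness results for level games.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $d(\cdot,\cdot)$ for Hamming distance, and $\operatorname{clip}_c(t)=\max\{-c,\min\{c,t\}\}$. The sign of a number is $-1$, $0$ or $1$.

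**Games.** A game has $I$ players, finite strategy sets $S_i$, profiles $S=S_1\times\dots\times S_I$, and payoffs $u_i:S\to\mathbb R$. A *payoff evaluation* returns one value $u_i(\sigma)$.

A *step* $\sigma\to\sigma'$ changes the strategy of one player $i$. Its *gain* is $u_i(\sigma')-u_i(\sigma)$, and it is *improving* if the gain is positive. A (pure) Nash equilibrium is a profile with no improving step. A function $P$ is an *exact potential* if $P(\sigma')-P(\sigma)$ equals the gain of every step, and an *ordinal potential* if it always has the same sign as the gain.

A *direct path* from $\sigma$ to $\tau$ is a sequence of steps from $\sigma$ to $\tau$ in which no player moves twice. Its gain is the sum of the gains of its steps. Reversing a direct path negates its gain.

**Definition 3.1 ([11]).** We write $\sigma\triangleright\tau$ if the direct path from $\sigma$ to $\tau$ on which the players move in the order $1,\dots,I$ has negative gain. We write $\sigma\trianglerighteq\tau$ if this gain is at most zero.

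A comparison takes at most $2I$ payoff evaluations.

**Definition 3.2.** A game is *order-independent* if, for all $\sigma,\tau$, the gains of all direct paths from $\sigma$ to $\tau$ have the same sign. It is a *full level game* if in addition $\trianglerighteq$ is transitive.

In an order-independent game, $\tau\triangleright\sigma$ holds exactly when the direct paths from $\sigma$ to $\tau$ have positive gain. In a full level game, the equivalence classes of $\trianglerighteq$ form levels, and the top level consists of equilibria. These are the level games of [11] in which the levels decide every comparison, and they include all exact potential games.

The definition in [11] also allows coarser levels, with no condition inside a level. Our lower bounds hold for that larger class too, but our upper bounds need order-independence.

Order-independence does not imply transitivity.

**Example 3.3.** Let $\rho(a,b)\in\{-1,0,1\}$ be the payoff of rock–paper–scissors. Let $\Phi(a,a)=0$, and give the other six profiles the $\Phi$-values $-10,-20,\dots,-60$. Put $u_1=\Phi+\rho$ and $u_2=\Phi-\rho$. Both direct paths from $(a,a)$ to $(b,b)$ have gain $2\rho(b,a)$. For any other two distinct profiles, $\Phi$ differs by at least $10$ and $\rho$ contributes at most $4$ in absolute value. The game is order-independent, and $\triangleright$ is cyclic on the diagonal.

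### 3.1 Search Problems and Tools

An instance of the next two problems consists of circuits for a map $f:\{0,1\}^m\to\{0,1\}^m$ and a tournament $\succ$ on $\{0,1\}^m$. The second circuit receives two distinct strings in lexicographic order and names the winner.

- **Local-King:** find $x$ with $f(x)\not\succ x$, or a pair $x,z$ with $x\succ z\succ f(x)$.
- **HOP** [6, 15]**:** find $x$ with $f(x)\not\succ x$, or any cyclic triangle of $\succ$.

Every tournament has a *king*, a vertex that reaches all others in at most two steps [16]. Hence Local-King always has a solution. Each of its solutions gives one of HOP. Ordering states by their objective values reduces every PLS problem to HOP.

For the next two problems, the strategy sets are listed explicitly and a circuit computes rational payoffs.

- **OI-Nash:** find a Nash equilibrium, or two direct paths with the same start and end whose gains differ in sign.
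- **Level-Nash:** find a solution of OI-Nash, or direct paths from $\sigma$ to $\tau$, from $\tau$ to $\nu$ and from $\nu$ to $\sigma$ whose gains are non-negative and not all zero.

On order-independent games and full level games, respectively, the only solutions are equilibria.

We use two published results.

**Theorem 3.4 (Evdokimov; see [1]).** *The $I$-dimensional cube contains an induced cycle of length $\Omega(2^I)$.*

**Theorem 3.5 ([9]).** *Given $g:\mathbb F_Q\to\mathbb F_Q$ and $1\le m<Q$, all polynomials of degree at most $m$ that agree with $g$ at more than $\sqrt{mQ}$ points can be listed in time polynomial in $Q$.*

## 4 Complexity Analysis

We begin with the structure of order-independent games. The following observation holds in every game.

**Lemma 4.1.** *Let $\sigma\to\sigma'$ be a step with gain $g$, and let $\tau$ be any profile. There are direct paths from $\tau$ to $\sigma$ and from $\tau$ to $\sigma'$ with gains $a$ and $a+g$, for some $a$.*

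*Proof.* Let player $i$ make the step. On both paths, first move all other players in a common order, reaching $\nu=(\sigma_{-i},\tau_i)$. The remaining gains are $u_i(\sigma)-u_i(\nu)$ and $u_i(\sigma')-u_i(\nu)$. □

**Theorem 4.2.** *Every order-independent game has the ordinal potential*
$$P(\sigma)=|\{\tau\in S:\sigma\trianglerighteq\tau\}|.$$
*If at most one player has more than two strategies, it is a full level game.*

*Proof.* Let $\sigma\to\sigma'$ have gain $g\ge0$. By Lemma 4.1 and order-independence, $\sigma\trianglerighteq\tau$ implies $\sigma'\trianglerighteq\tau$. Thus $P(\sigma')\ge P(\sigma)$. If $g=0$, the reverse step gives equality. If $g>0$, then $\tau=\sigma'$ is counted in $P(\sigma')$ but not in $P(\sigma)$. Negative gains follow by reversal.

For the second claim, suppose all players except $i$ have at most two strategies, and take profiles $\sigma^1,\sigma^2,\sigma^3$. Obtain $\nu^a$ from $\sigma^a$ by giving each player other than $i$ its majority strategy among the three profiles. Fix a direct path from $\sigma^a$ to $\nu^a$, with gain $g_a$.

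No player moves on two of these three paths. Hence going from $\sigma^a$ through $\nu^a$ and $\nu^b$ to $\sigma^b$ is a direct path. Its gain is $c_b-c_a$, where $c_a=u_i(\nu^a)-g_a$. The three profiles are therefore ordered by the numbers $c_a$, which proves transitivity. □

Example 3.3 shows that two players with three strategies already break the second claim.

### 4.1 A Quadratic Speed-up over Ordinal Potential Games

The relation is useful even when it has cycles. Let $\Delta=\sum_i|S_i|$ and assume $|S|\ge2$.

**Theorem 4.3.** *A Nash equilibrium of an order-independent game can be found with $O(\Delta\sqrt{|S|}\log|S|)$ expected payoff evaluations. For two strategies per player this is $O(I^2 2^{I/2})$. In contrast, finding one with probability $2/3$ in all ordinal potential games with two strategies per player requires $\Omega(2^I)$ evaluations.*

The idea is to use Aldous's method [2] of sampling and then improving locally. The sample need not have a best member, so we select a king by the standard method of random pivots.

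*Proof.* Sample $\lambda=\lceil\sqrt{|S|}\rceil$ profiles independently and uniformly. Repeatedly choose a uniformly random remaining sample $\kappa$ as pivot, and keep only the samples $\tau\triangleright\kappa$. When none remain, follow improving steps from the last pivot, using a fixed deterministic rule.

Since $\triangleright$ is asymmetric, each round keeps at most half of the samples in expectation. The selection therefore costs $O(I\lambda)$ expected evaluations.

The last pivot beats all earlier pivots. By Lemma 4.1, every later profile on its improvement path beats all pivots, including the last. No such profile was sampled, because it would have survived every round.

By Theorem 4.2, improvement paths do not repeat profiles. A union bound over the samples shows that the path has at least $t$ steps with probability at most $\lambda(1-t/|S|)^{\lambda-1}$. Its expected length is thus $O(\sqrt{|S|}\log|S|)$, and each step costs at most $\Delta$ evaluations.

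For the lower bound, orient the cycle of Theorem 3.4 cyclically. Orient every other edge of the cube towards the endpoint closer to the cycle, breaking ties lexicographically. Now reverse one uniformly random edge of the cycle. The result is acyclic, and its unique sink is the former tail of that edge.

For each edge, give the moving player payoff $1$ at its head and $0$ at its tail. A topological numbering is an ordinal potential. Each evaluation reveals the orientation of one edge, so $q$ evaluations find the sink with probability $O((q+1)/2^I)$. □

The exponent $I/2$ is optimal already when all players have the same payoff [2].

### 4.2 Level Games Whose Potential Is Hard to Evaluate

The potential in Theorem 4.2 is a count over all profiles. We now show that in general there is no efficient substitute.

A *local search scheme of cost $q$* for a family of games consists of a finite non-empty set of states and a deterministic procedure. Given a state $z$, the procedure makes at most $q$ payoff evaluations and returns a real value $V(z)$, a state $\operatorname{next}(z)$ and a profile $\operatorname{out}(z)$. For every game in the family we require
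$$V(\operatorname{next}(z))\le V(z)\quad\Longrightarrow\quad \operatorname{out}(z)\text{ is a Nash equilibrium}.$$
A black-box reduction to PLS gives a scheme of polynomial cost. We place no bound on the number of states or the precision of $V$.

**Theorem 4.4.** *For infinitely many $I$ there is a family of full level games with $I$ players and two strategies each, in which $\triangleright$ is a linear order, such that the following hold.*

1. *Suppose that for each game $G$ in the family there is an ordinal potential $P_G$, and that a randomised algorithm, given $\sigma$, returns $P_G(\sigma)$ with probability at least $2/3$. Then it makes $2^{\Omega(I)}$ payoff evaluations in the worst case.*
2. *Every local search scheme for the family has cost $2^{\Omega(I)}$.*

The main idea is to lead an improvement path through the words of a code in a secret order. Each payoff depends only on a few nearby codewords. The difficulty is that every direct path between two points of the improvement path must have the correct sign, including those that pass close to unrelated codewords. We first construct a local function that is monotone between codewords, and then use repetition to absorb the remaining errors.

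**The code.** Let $n$ be a large multiple of $100$. For a small constant $\gamma>0$ there is a set $X\subseteq\{0,1\}^n$ of $N=\lfloor2^{\gamma n}\rfloor$ *codewords* such that:

- (C1) distinct codewords have distance between $0.49n$ and $0.51n$;
- (C2) the distances from any string to four distinct codewords sum to more than $1.2n$.

Indeed, choose the codewords independently and uniformly. In each coordinate, any string disagrees with at least a minority of four given codewords, and the expected size of that minority is $5/4$. By Hoeffding's inequality, each pair or quadruple fails with probability $e^{-\Omega(n)}$. A union bound proves the claim.

Put $R=0.3n$, $E=0.02n$ and $\phi_x(A)=\max\{0,R-d(A,x)\}$. For $U\subseteq X$ and $A\in\{0,1\}^n$, define
$$F_U(A)=\operatorname{clip}_E\Big(\sum_{x\in U}\phi_x(A)-\sum_{x\in X\setminus U}\phi_x(A)\Big).$$
At a codeword $x$, this is $E$ if $x\in U$ and $-E$ otherwise. By (C2), at most three codewords are within distance $R$ of any string. If flipping a bit changes $\phi_x$, then both strings are within distance $R$ of $x$. Hence a flip changes $F_U$ by at most $3$.

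**Lemma 4.5.** *Along a shortest path from a codeword $x$ to a codeword $y$, the function $F_U$ is constantly $E$ if $x,y\in U$, constantly $-E$ if $x,y\notin U$, and non-decreasing if $x\notin U$ and $y\in U$.*

*Proof.* Assume $x\ne y$, and let $A$ be on the path. Then $d(A,x)+d(A,y)\le0.51n$, so $\phi_x(A)+\phi_y(A)\ge0.09n$.

By (C2), at most one other codeword $z$ is within distance $R$ of $A$. One of $x,y$ is within distance $0.255n$ of $A$, so (C1) gives $d(A,z)\ge0.235n$ and $\phi_z(A)\le0.065n$. Since $0.09n-0.065n\ge E$, the first two claims follow.

On each step, $\phi_x$ does not increase and $\phi_y$ does not decrease. At least one of them changes by $1$, because $0.255n<R$. At most one other term changes, by at most $1$. This proves the third claim. □

**The games.** There is one game for each ordering $x_1,\dots,x_N$ of $X$ with a fixed first word $x_1$. The $I=kn$ players form $k=1000$ *registers* of $n$ bits. We write $\sigma^r$ for register $r$ of $\sigma$, and $x^k$ for the profile with $x$ in all registers.

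For $j\in[N-1]$, *segment $j$* leads from $x_j^k$ to $x_{j+1}^k$ by flipping the differing bits from left to right. Each of its profiles is a prefix of $x_{j+1}^k$ followed by a suffix of $x_j^k$. All registers except at most one, which contains the cut, hold $x_j$ or $x_{j+1}$.

The segments form a simple path $\Gamma$. To see this, suppose a profile lies on segments $j<j'$, and take a register containing neither cut. Then $j'=j+1$ and the register holds $x_{j+1}$. So do all registers to its left, by segment $j$, and all registers to its right, by segment $j+1$.

Let $B=(k-4)E=19.92n$. For $h\in[N-1]$, put $U_h=\{x_{h+1},\dots,x_N\}$ and
$$D_h(\sigma)=\operatorname{clip}_B\Big(\sum_{r=1}^kF_{U_h}(\sigma^r)\Big).$$
On segment $j$ we have $D_h=B$ for $h<j$ and $D_h=-B$ for $h>j$.

For equal or adjacent profiles $\sigma,\sigma'$, write $\delta_h=D_h(\sigma')-D_h(\sigma)$, an integer in $[-3,3]$. Define
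$$\omega(\sigma,\sigma')=\min\Big\{9,\sum_h\max\{\delta_h,0\}\Big\}-\min\Big\{9,\sum_h\max\{-\delta_h,0\}\Big\}.$$
This function is antisymmetric and satisfies $|\omega|\le9$.

If $\sigma$ lies a fraction $\theta\in[0,1]$ of the way along segment $j$, put
$$\Phi(\sigma)=(2\theta-1)B-D_j(\sigma).$$
This vanishes at both ends of each segment, so it is well defined on $\Gamma$, where $|\Phi|\le2B$. Off $\Gamma$, put $\Phi(\sigma)=-M\operatorname{ind}(\sigma)$. Here $M=9I+2B+1$, and $\operatorname{ind}(\sigma)\ge1$ is $\sigma\oplus x_1^k$ read as a binary number. The payoffs are
$$u_i(\sigma)=\Phi(\sigma)+\omega((\sigma_{-i},0),\sigma).$$
By antisymmetry, every step $\sigma\to\sigma'$ has gain $\Phi(\sigma')-\Phi(\sigma)+\omega(\sigma,\sigma')$.

**Lemma 4.6.** *List the profiles off $\Gamma$ by decreasing $\operatorname{ind}$, followed by those of $\Gamma$ in path order. Every direct path from an earlier to a later profile has positive gain. The only Nash equilibrium is $x_N^k$.*

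*Proof.* Let $\sigma$ precede $\tau$. If either is off $\Gamma$, then $\Phi(\tau)-\Phi(\sigma)\ge M-2B>9I$, which outweighs all $\omega$-terms.

Otherwise let $\sigma,\tau$ lie at fractions $\theta,\theta'$ of segments $j\le j'$, and fix a direct path between them. Call a register *clean* if it contains neither cut. At most two registers are not clean. Each clean register follows a shortest path from some $x_a$ to some $x_{a'}$ with $j\le a\le a'\le j'+1$. Lemma 4.5 gives two facts.

- A step in a clean register decreases no $D_h$.
- For $h<j$ or $h>j'$, the function $D_h$ is constant along the whole path. The clean registers all contribute $E$ or all contribute $-E$, and $(k-2)E-2E=B$.

Let $H=\{j,\dots,j'\}$ if $j'-j\le2$, and $H=\{j,j+1,j'\}$ otherwise. Put $\Lambda=\sum_{h\in H}D_h$. The definition of $\Phi$ gives
$$(\Lambda+\Phi)(\tau)-(\Lambda+\Phi)(\sigma)=2B\,(|H|-1+\theta'-\theta).\tag{1}$$

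If $j'-j\le2$, only the functions $D_h$ with $h\in H$ vary. The truncation at $9$ then has no effect, and $\omega$ equals the change of $\Lambda$ on every step. By (1), the gain is $2B((j'+\theta')-(j+\theta))>0$.

If $j'-j>2$, the right side of (1) is at least $2B$. On a step in a clean register all $\delta_h$ are non-negative, so $\omega$ is at least the change of $\Lambda$. On each of the at most $2n$ other steps, $\omega$ is at least that change minus $18$. The gain is therefore at least $2B-36n>0$.

Finally, a profile off $\Gamma$ improves by flipping a bit towards $x_1^k$. A profile of $\Gamma$ other than $x_N^k$ improves by following $\Gamma$. □

Next we show that the payoffs reveal little about the ordering. A *probe* of a codeword reveals that word, its nine predecessors and its nine successors in sequence, as far as they exist. It also reveals the relative order of all words revealed so far.

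**Lemma 4.7.** *A payoff evaluation can be simulated with at most $3k$ probes.*

*Proof.* To evaluate $u_i(\sigma)$, probe all codewords within distance $R$ of a register of $\sigma$. Only these words contribute to $D_h$ at $\sigma$ or at a neighbour of $\sigma$.

Their positions cut the range of $h$ into intervals. On each interval, $\delta_h$ is a constant integer determined by their relative order. To compute $\omega$, it suffices to know the length of each interval truncated at $9$, and the probes reveal this.

If $\sigma$ lies on segment $j$, one of $x_j,x_{j+1}$ is probed and both are revealed. Hence the probes also determine whether $\sigma\in\Gamma$ and, if so, the values $\theta$ and $D_j(\sigma)$. This determines $\Phi(\sigma)$. □

*Proof of Theorem 4.4.* Lemma 4.6 shows that the games have the stated form. Since $N=2^{\Omega(I)}$, it suffices by Lemma 4.7 to prove lower bounds of $N^{\Omega(1)}$ probes.

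*Part 1.* Suppose the algorithm uses at most $p\ge1$ probes. We may assume $70p\le N$. Choose the ordering $\pi$ uniformly, and obtain $\pi'$ by exchanging the blocks of positions $(20p,40p]$ and $(40p,60p]$. Let $y$ and $z$ be the words at positions $30p$ and $50p$ of $\pi$.

Every ordinal potential increases along $\Gamma$. Thus $P_\pi(y^k)<P_\pi(z^k)$ and $P_{\pi'}(y^k)>P_{\pi'}(z^k)$, so the two potentials differ at one of these inputs. On that input, the runs for $\pi$ and $\pi'$ with the same random bits differ with probability at least $1/3$.

Consider the run for $\pi$ on $y^k$. Call a word *known* if it is $x_1$, $y$ or already revealed, and call a probe of any other word a *guess*. Given the positions of all known words, the position of a guess is uniform among the remaining positions. The probability that some guess has position at most $70p$ is therefore at most $70p^2/(N-19p-2)$.

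If there is no such guess, all revealed positions lie in
$$[1,9p+1]\ \cup\ [21p,39p]\ \cup\ (61p,N].$$
The exchange shifts the middle range as a whole and preserves the relative order of the three ranges. The run for $\pi'$ then receives the same answers. The same argument applies to $z^k$, with middle range $[41p,59p]$. Hence
$$\frac{140p^2}{N-19p-2}\ge\frac13,$$
and $p=\Omega(\sqrt N)$.

*Part 2.* Simulate a scheme of cost $q$ by probes. At the end of each run, also probe the first register of $\operatorname{out}(z)$ if it is a codeword. A run uses at most $p=3kq+1$ probes. Suppose for a contradiction that $38p+1<N$. Call a run *blind* if it does not reveal the last word of the ordering. The output of a blind run is not an equilibrium.

We claim that, after a blind run, a second run can be answered so that both are blind runs for one common ordering. The words revealed so far, together with $x_1$, form an ordered list of chains of words known to be consecutive. When a word outside these chains is probed, start a new chain with it at the end of the list. For every probe, extend the relevant chain with unused words until the probed word has nine successors and nine predecessors, adding no predecessors to $x_1$.

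At most $38p+1$ words are used. At any time, concatenating the chains and appending the unused words gives an ordering consistent with all answers. This proves the claim. Starting from the single chain $(x_1)$ shows that blind runs exist.

There are finitely many orderings and states, so we may choose a blind run with the largest value $V(z)$. Apply the claim to a second run at $\operatorname{next}(z)$. In the resulting game, $\operatorname{out}(z)$ is not an equilibrium, so $V(\operatorname{next}(z))>V(z)$. This contradicts the choice of the run. Hence $q=\Omega(N)$. □

On these games, NCP-CoEA makes exactly the choices that tournament selection would make with the fitness function $P$ of Theorem 4.2. Each choice costs at most $2I$ payoff evaluations, although one fitness value costs $2^{\Omega(I)}$.

### 4.3 Completeness with Three Strategies per Player

We now determine the complexity of the two equilibrium problems.

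**Theorem 4.8.** *Under polynomial-time many-one reductions, OI-Nash is equivalent to Local-King, and Level-Nash is equivalent to HOP. Both equivalences remain true when every player has at most three strategies.*

One direction follows from Lemma 4.1. For the other, the main obstacle is that many elements may lie between $x$ and $f(x)$. We let a single player make every jump from $x$ to $f(x)$, so that no direct path contains two jumps. The other players store the current element in many copies of a code from whose mixtures a parent can be identified. Such codes are due to Hollmann et al. [12], and efficient identification by concatenation and list decoding appears in [4].

*Proof.* **From games to tournaments.** If $\sigma$ precedes $\tau$ lexicographically, consider the direct path from $\sigma$ to $\tau$ in the order $1,\dots,I$. Put $\tau\succ\sigma$ if its gain is non-negative, and $\sigma\succ\tau$ otherwise. In both cases we know a direct path from the loser to the winner with non-negative gain. The gain is positive unless the loser is lexicographically first.

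Let $f(\sigma)$ be the result of an improving step if one exists, and $\sigma$ otherwise. Order the strings that encode no profile linearly below all profiles, and map them to a fixed profile. They occur in no solution. There are three kinds of solution to translate.

- If $f(\sigma)\not\succ\sigma$, then $\sigma$ is an equilibrium.
- If $\sigma\succ\tau\succ f(\sigma)$, we know a direct path from $\tau$ to $\sigma$ with gain at least $0$, and one from $\tau$ to $f(\sigma)$ with gain at most $0$. Lemma 4.1 gives paths with these endpoints and gains $a$ and $a+g$, where $g>0$. Either $a<0$ or $a+g>0$, so we obtain a solution of OI-Nash.
- A cyclic triangle gives three paths with non-negative gains. They are not all zero, since the lexicographic order is acyclic. This solves Level-Nash.

It remains to construct a game from an instance $(\succ,f)$.

**Weights.** Let $s(x,z)$ be $1$ if $z\succ x$, $-1$ if $x\succ z$, and $0$ if $x=z$. Call a set of strings *regular* if none of its elements or pairs solves Local-King. For $x,z$ in a regular set,
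$$f(x)\succ x,\qquad x\succ z\Rightarrow f(x)\succ z,\qquad z\succ f(x)\Rightarrow z\succ x.\tag{2}$$

A *word* is a pair $v=(x,e)\in\{0,1\}^m\times\{0,1\}$. Put $v_0=x$. Put $v_1=x$ if $e=0$, and $v_1=f(x)$ if $e=1$. Let $J(v)=2e$. For $b\in\{0,1\}$, set $W_b(v,w)=0$ if $v_b=w_b$, and
$$W_b(v,w)=-W_b(w,v)=s(v_0,w_1)-2\qquad\text{if }v_b\succ w_b.$$
Then $|W_b|\le3$, and $W_b(v,w)$ has sign $s(v_b,w_b)$. Two further properties hold when the strings involved form a regular set.

(W1) *Both $W_0(v,w)+J(w)$ and $J(v)+W_1(v,w)$ have sign $s(v_0,w_1)$.*

Consider the first sum. If $v_0\succ w_0$, it equals $s(v_0,w_1)$ when $J(w)=2$; when $J(w)=0$, it is negative and $w_1=w_0$. If $v_0=w_0$, it equals $J(w)$, which has sign $s(w_0,w_1)$. If $w_0\succ v_0$, it is positive, and $w_1\succ v_0$ by (2).

Consider the second sum. If $v_1\succ w_1$, it equals $s(v_0,w_1)$ when $J(v)=2$; when $J(v)=0$, it is negative and $v_0=v_1$. If $v_1=w_1$, it equals $J(v)$, which has sign $s(v_0,v_1)$. If $w_1\succ v_1$, it is positive, and $w_1\succ v_0$ by (2).

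(W2) *Take the words $(y,0)$ and $(y,1)$, and optionally one word $(x,1)$ with $f(x)=y$. On these words,*
$$W_b(v,w)=\psi(w_b)-\psi(v_b),\qquad J(v)=\psi(v_1)-\psi(v_0),$$
*where $\psi(x)=0$, $\psi(y)=2$ and $\psi(f(y))=4$.*

Indeed, $f(y)\succ y\succ x$. Whenever $v_b\succ w_b$ among these words, we have $v_0=w_1=y$. Thus $W_b(v,w)=-2=\psi(w_b)-\psi(v_b)$. The claim for $J$ is immediate.

**Registers.** Choose a prime $Q$ with $25m\le Q\le50m$. The $m+1$ bits of a word $v$ are the coefficients of a polynomial $p_v$ over $\mathbb F_Q$.

A *block* has one player for each two-element set $\{a,a'\}\subseteq\mathbb F_Q$, with strategies $a$, $a'$ and $*$. It *encodes* $a$ if all players who can play $a$ do so and the others play $*$. Its *reading* is its first strategy other than $*$, or $0$ if there is none.

Suppose each player of a block plays as in the encoding of $a$ or as in that of $a'$. Then the reading is $a$ or $a'$. No other field element occurs, and a player whose set contains both $a$ and $a'$ does not play $*$.

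A *register* has one block for each $t\in\mathbb F_Q$, and $n=Q\binom Q2$ players. In the register content $c(v)$, block $t$ encodes $p_v(t)$. For any content $A$, let $\operatorname{dec}(A)$ be the first word whose polynomial matches the readings of at least $Q/4$ blocks, or a fixed word if there is none. Since $Q/4>\sqrt{mQ}$, Theorem 3.5 computes it in polynomial time.

(D) *Let $\mathcal V$ contain at most three words. If all but three blocks $t$ have a reading in $\{p_v(t):v\in\mathcal V\}$, then $\operatorname{dec}(A)\in\mathcal V$.*

Indeed, some word of $\mathcal V$ has at least $(Q-3)/3\ge Q/4$ matches. Any word outside $\mathcal V$ has at most $3m+3<Q/4$.

**The game.** There are $k=12n+7$ registers, $m$ binary *memory* players and one binary *switch* player. Write a profile as $(A,\mu,b)$, where $A=(A^1,\dots,A^k)$. Let $C(v)=c(v)^k$. A *hybrid from $v$ to $w$* is a prefix of $C(w)$ followed by the remaining suffix of $C(v)$; either part may be empty.

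The following profiles are *active*.

| Type | Switch | Registers | Words used | Label |
|---|---|---|---|---|
| 1 | $1$ | $C(y,0)$, with any $\mu$ | $(y,0)$ | $y$ |
| 2 | $0$ | a hybrid from $(\mu,0)$ to $(\mu,1)$ | $(\mu,0),(\mu,1)$ | $\mu$ |
| 3 | $1$ | a hybrid from $(\mu,1)$ to $(f(\mu),0)$, other than $C(f(\mu),0)$ | $(\mu,1),(f(\mu),0)$ | $f(\mu)$ |

The types are disjoint and can be recognised in polynomial time. For every word $v$ used by an active profile with switch $b$, the label equals $v_b$.

Each active profile has an active *successor* one step away:

- In type 1, correct the first bit of $\mu$ that differs from $y$. If $\mu=y$, set $b=0$.
- In types 2 and 3, move the first register player who differs from the target of the hybrid.
- In type 2 with $A=C(\mu,1)$, set $b=1$. We call this step a *jump*.

A jump changes the label from $\mu$ to $f(\mu)$, and the other successor steps preserve it. Let $T(\sigma)$ count the successor steps up to and including the next jump. Then $1\le T(\sigma)\le L:=2kn+m+2$. On active profiles, put $\Phi(\sigma)=-T(\sigma)/L$.

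Number each player's strategies from $0$ so that some fixed active profile is all zeros, and let $\operatorname{ind}(\sigma)$ be the resulting number in base three. On inactive profiles, put $\Phi(\sigma)=-M\operatorname{ind}(\sigma)$, now with $M=6kn+2k+2$.

The memory players receive $\Phi(\sigma)$. The switch player receives $\Phi(\sigma)+b\sum_rJ(\operatorname{dec}(A^r))$. Player $i$ of register $r$ receives
$$\Phi(\sigma)+W_b\big(\operatorname{dec}(A^r_{-i},*),\ \operatorname{dec}(A^r)\big).$$
All payoffs are computable in polynomial time.

**Gains of direct paths.** The gain of a direct path from $\sigma$ to $\tau\ne\sigma$ is $\Phi(\tau)-\Phi(\sigma)$ plus one contribution from each register. That contribution consists of the $W$-terms of its players and its $J$-term in the step of the switch. Its absolute value is at most $6n+2$.

If either endpoint is inactive, then $|\Phi(\tau)-\Phi(\sigma)|\ge M-1>k(6n+2)$. In this case $\Phi$ decides the sign.

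For an active profile with label $y$ and memory $\mu$, let $Y(\sigma)=\{\mu,f(\mu),y,f(y)\}$. Let $\sigma,\tau$ be active, with labels $y,y'$, and suppose $Y(\sigma)\cup Y(\tau)$ is regular. We claim that every direct path from $\sigma$ to $\tau$ has
$$\text{gain of sign }s(y,y')\ \text{ if }y\ne y',\qquad\text{gain }\Phi(\tau)-\Phi(\sigma)\ \text{ if }y=y'.\tag{3}$$
By reversing the path, we may assume that the switch stays fixed or moves from $0$ to $1$.

Suppose $y\ne y'$. At least $k-2$ registers contain no cut of a hybrid and move from some $c(v)$ to some $c(w)$. By (D), all decodings in such a register lie in $\{v,w\}$, including those with one strategy replaced by $*$. By antisymmetry of $W_b$, a step taking the decoding from $v'$ to $w'$ contributes $W_b(v',w')$. Changes in opposite directions at the same switch value cancel.

The register therefore contributes $W_b(v,w)$ if the switch stays at $b$, and one of the two sums in (W1) otherwise. In each case this is an integer of sign $s(y,y')$. Together these registers contribute at least $k-2=12n+5$ in absolute value. The others contribute at most $12n+4$, and $|\Phi(\tau)-\Phi(\sigma)|<1$. This proves the first case of (3).

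Suppose $y=y'$. The words used by $\sigma$ and $\tau$ form a set $\mathcal V$ of size at most three. At most two blocks contain a cut, and replacing one strategy by $*$ affects one more block. By (D), all decodings in all registers lie in $\mathcal V$.

If the switch stays at $b$, then $v_b=y$ for all $v\in\mathcal V$, and all $W$-terms vanish. Otherwise $\mathcal V$ is as in (W2), and the contribution of register $r$ telescopes to the change in $\psi(\operatorname{dec}(A^r)_b)$. At either endpoint, (D) shows that the register decodes to a word used by that endpoint. The contribution is thus $\psi(y)-\psi(y)=0$. This proves (3).

**Recovering a solution.** An inactive profile improves by setting a non-zero digit to zero. Hence any equilibrium $\sigma$ is active; let $\sigma'$ be its successor. If $Y(\sigma)\cup Y(\sigma')$ were regular, the step to $\sigma'$ would be improving by (2) and (3). So this set contains a solution of Local-King.

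If two direct paths from $\sigma$ to $\tau$ differ in sign, both endpoints are active. By (3), the set $Y(\sigma)\cup Y(\tau)$ contains a solution of Local-King. These sets have constant size, so the solution can be found by inspection. Thus Local-King reduces to OI-Nash.

Finally, take three profiles that solve Level-Nash by violating transitivity. Suppose the union of the sets $Y$ of the active ones is regular, since otherwise we are done. Then inactive profiles rank below active ones and are ordered by $\Phi$. Active profiles are compared first by label and then by $\Phi$. This comparison is transitive unless the three profiles are active and their labels form a cyclic triangle of $\succ$. Such a triangle solves HOP, so HOP reduces to Level-Nash. □

## 5 Conclusion

Requiring only the sign of the summed payoff changes to be independent of the order of the players is enough to guarantee an ordinal potential. It also preserves the square-root query bound known for exact potential games. It does not preserve the ability to evaluate a potential, or membership in PLS in the black-box model, even with two strategies per player. The comparison used by NCP-CoEA is therefore strictly more general than optimising a potential computed from the payoffs. With three strategies, the resulting equilibrium problems are equivalent to HOP and Local-King.

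Two questions remain open. We do not know whether two strategies per player already suffice for HOP-hardness. We also do not know whether Local-King reduces to HOP. By Theorem 4.8, this is the question of whether cycles in an order-independent comparison make equilibria harder to find.
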